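\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\glob}{\mathrm{glob}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\pul}{\mathrm{pulse}}

\begin{document}

\begin{frontmatter}
\title{Equivalence of norms for global stability and a local $L^{2}$ stability criterion for $1$-$d$ Lipschitz semilinear hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider semilinear hyperbolic systems on a bounded interval whose source term and boundary conditions are globally Lipschitz, with constants of any size. They may depend on time and, in a way that is Lipschitz for the $L^{1}$ norm, on the whole state. The speeds are nonvanishing and independent of time, and any two of them are either identical or different almost everywhere. We prove that global exponential stability in one $L^{p}$ norm, $1\le p\le\infty$, implies it in all of them, with the same supremum of decay rates, and is equivalent to global exponential Input-to-State Stability in any of them. For local stability the norms are not equivalent, and we identify the gap exactly. When the nonlinearities are uniformly differentiable at $0$, the system is locally exponentially stable in $L^{2}$, or in any $L^{p}$ with $p<\infty$, if and only if its linearization is exponentially stable and a nonlinear difference equation, which governs thin pulses, is globally exponentially stable. When distinct speeds never meet, this criterion also holds in the presence of bilinear interactions between different families.
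\end{abstract}

\begin{keyword}
Semilinear hyperbolic systems \sep exponential stability \sep equivalence of norms \sep linearization principle \sep Input-to-State Stability
\MSC[2020] 35L50, 35L60, 35B35, 93D23, 93D25
\end{keyword}
\end{frontmatter}

\section{Introduction}

Transport along a segment, with sources inside and feedback at the ends, is the common model for transmission lines, open channels, optical amplifiers, tubular reactors and road traffic \cite{BC}. In all these applications one needs to know whether a steady state is exponentially stable, and this question has a meaning only once a norm is chosen. For linear autonomous systems with suitably separated speeds, the answer can be read from the spectrum \cite{NRL,Lichtner}. For nonlinear systems each method brings its own norm. The method of characteristics leads to the $C^{0}$ and $C^{1}$ norms \cite{Li}, and so do the Lyapunov functions of \cite{HayatC1,BCH}. Quadratic Lyapunov functions lead to $H^{1}$ or $H^{2}$ \cite[Chapter 6]{BC}, and backstepping to $H^{2}$ \cite{CVKB}. The resulting conditions differ. For quasilinear systems this is unavoidable: Coron and Nguyen \cite{CN} showed that the usual condition for $H^{2}$ stability does not ensure $C^{1}$ stability.

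The $L^{2}$ norm usually represents the energy, but it is hard to use for nonlinear systems because it does not control the amplitude of the solution. For semilinear systems with Lipschitz nonlinearities, Hayat \cite{Hayat} obtained global exponential stability in $L^{2}$ under an interior condition, which limits the size of the nonlinear part of the source, and a boundary condition. Dus, Ferrante and Prieur \cite{DFP} had earlier obtained well-posedness in $L^{2}$ and local stability in $L^{\infty}$ for diagonal sources and saturated controls. These are sufficient conditions, and they leave two basic questions open. Does the global stability of such a system depend on the norm in which it is measured? And what exactly is needed for local stability in $L^{2}$? Abstract linearization theorems such as \cite{AM} do not settle the second question. They rely on Fr\'echet differentiability, and a superposition operator on $L^{2}$ is Fr\'echet differentiable only if it is affine.

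In this paper we answer both questions, without any restriction on the size of the Lipschitz constants. We assume that the speeds do not depend on time, that any two of them are identical or different almost everywhere, and that the nonlocal terms are Lipschitz for the $L^{1}$ norm. We first show that \emph{global exponential stability is the same property in all the $L^{p}$ norms}, $1\le p\le\infty$ (Theorem \ref{thglob}). Thus an energy estimate yields uniform decay, and a maximum principle yields decay of the energy. We then show that \emph{local exponential stability in $L^{2}$ is equivalent to local exponential stability in $L^{\infty}$ together with global exponential stability of the pulse system} (Theorem \ref{thloc}). The pulse system is obtained by deleting all the interior couplings and nonlocal terms, and it reduces to a difference equation. If the nonlinearities are uniformly differentiable at $0$, the $L^{\infty}$ condition is just the stability of the linearized system. If distinct speeds never meet, bilinear interactions between different families, which are not Lipschitz, can be added (Theorem \ref{thquad}).

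The closest earlier results concern linear difference equations with time-dependent coefficients, which correspond to linear systems without interior coupling. Chitour, Mazanti and Sigalotti \cite{CMS} proved that their exponential stability does not depend on $p$, and Baratchart, Fueyo, Lebeau and Pomet \cite{BFLP} gave a simpler proof. We take from these works the observation that the number of cumulated delays grows only polynomially. Decay in $L^{p}$ has also been studied for the wave equation with interior damping \cite{CMP,ChN} or nonlinear boundary damping \cite{CMM}, and global results for systems of scalar conservation laws appear in \cite{BCH26}. The relation between $L^{2}$ and $L^{1}$ stability is raised as a question for linear hyperbolic boundary control systems in \cite{SW}. Comparing a system with its diagonal part goes back to \cite{NRL} in the linear case, and to the finite-time analysis of delta waves by Rauch and Reed \cite{RR} in the semilinear case. Our change of space is in the spirit of the linear theory of \cite{GMM}, but no superposition principle is available here. Two arguments replace it. One extracts from the stability of the coupled system a pointwise bound on pulses of every amplitude (Lemma \ref{lemext}). The other follows separately the bounded part and the unbounded part of a solution (Proposition \ref{proptr}).

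Finally, we consider Input-to-State Stability (ISS), which quantifies the effect of interior and boundary disturbances \cite{KK}. It was obtained in $L^{2}$ in \cite{Hayat} and in sup norms in \cite{BCH}, under different conditions. Under our assumptions, global exponential stability in one $L^{p}$ norm gives global ISS in all of them (Theorem \ref{thISS}).

Section \ref{s2} contains the definitions and the statements. Theorems \ref{thglob} and \ref{thloc} are proved in Section \ref{s3}, and Theorems \ref{thquad} and \ref{thISS} in Section \ref{s4}. Section \ref{s5} gives explicit criteria and examples. Well-posedness is proved in the Appendix.

\section{Statement of the problem and main results}
\label{s2}

We group the components that have the same speed, and write $u=(u_{1},\dots,u_{r})\in\R^{n}$ with $u_{i}\in\R^{n_{i}}$ and $\Lambda=\mathrm{diag}(\Lambda_{1}I_{n_{1}},\dots,\Lambda_{r}I_{n_{r}})$. The functions $\Lambda_{i}$ are continuous and nonvanishing on $[0,L]$. We set $|z|=\sum_{i}|z_{i}|$, with the Euclidean norm on each block, and $\|\cdot\|_{p}$ is the norm of $L^{p}=L^{p}((0,L);\R^{n})$. Let $x_{i}=0$ if $\Lambda_{i}>0$ and $x_{i}=L$ otherwise. The incoming and outgoing traces are
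\[
u_{\inn}(t)=(u_{i}(t,x_{i}))_{1\le i\le r},\qquad u_{\out}(t)=(u_{i}(t,L-x_{i}))_{1\le i\le r}.
\]
We study the system
\begin{equation}
\label{sys}
\begin{split}
&\partial_{t}u+\Lambda(x)\partial_{x}u+B(t,x,u(t,x),u(t,\cdot))=d_{1}(t,x),\\
&u_{\inn}(t)=G(t,u_{\out}(t),u(t,\cdot))+d_{2}(t),
\end{split}
\end{equation}
with $u(s,\cdot)=u_{0}$ at some initial time $s\ge0$. The disturbances $d_{1},d_{2}$ are zero unless they are mentioned. We make two assumptions.
\begin{itemize}
\item[(A1)] For $i\ne j$, the set $\{x:\Lambda_{i}(x)=\Lambda_{j}(x)\}$ has measure zero.
\item[(A2)] The maps $B(t,x,z,w)$ and $G(t,z,w)$, defined for $z\in\R^{n}$ and $w\in L^{1}$, are Borel, vanish at $(z,w)=(0,0)$, and satisfy for some constant $\ell$
\begin{align*}
|B(t,x,z,w)-B(t,x,\tilde z,\tilde w)|&\le\ell\,(|z-\tilde z|+\|w-\tilde w\|_{1}),\\
|G(t,z,w)-G(t,\tilde z,\tilde w)|&\le\ell\,(|z-\tilde z|+\|w-\tilde w\|_{1}).
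\end{align*}
\end{itemize}

\begin{rmk}[Scope]
After grouping, (A1) holds for all constant speeds, all analytic speeds and all strictly hyperbolic systems. Assumption (A2) covers local sources that are Lipschitz uniformly in $(t,x)$, integral terms and full-state feedbacks with bounded kernels, and the nonlocal example of \cite[Section 5]{Hayat}. It does not cover every source allowed in \cite{Hayat}, where $B$ is only Lipschitz from $L^{2}$ to $L^{2}$ and need not act on the other $L^{p}$ spaces.
\end{rmk}

Solutions are defined along the characteristics. Let
\[
y_{i}(x)=\int_{x_{i}}^{x}\frac{d\xi}{\Lambda_{i}(\xi)},\qquad \tau_{i}=y_{i}(L-x_{i}),\qquad\bar\tau=\max_{i}\tau_{i}.
\]
Then $y_{i}$ is a $C^{1}$ diffeomorphism from $[0,L]$ onto $[0,\tau_{i}]$, and the $i$-th characteristic with \emph{label} $\sigma\in\R$ is the curve $t-y_{i}(x)=\sigma$. Throughout, $J=[s,s+T]$. For a function $u$ on $J\times[0,L]$ we set
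\[
u_{i}^{\sharp}(t,\sigma)=u_{i}\big(t,y_{i}^{-1}(t-\sigma)\big)\ \text{ if }0\le t-\sigma\le\tau_{i},\qquad u_{i}^{\sharp}(t,\sigma)=0\ \text{ otherwise},
\]
and we write $u_{0}^{\sharp}=u^{\sharp}(s,\cdot)$. There is $c\ge1$, depending only on $\Lambda$, such that
\begin{equation}
\label{equiv}
c^{-1}\|u(t,\cdot)\|_{p}\le\|u^{\sharp}(t,\cdot)\|_{L^{p}(\R)}\le c\,\|u(t,\cdot)\|_{p},\qquad 1\le p\le\infty.
\end{equation}
We also set
\[
M[u](\sigma)=\sum_{i=1}^{r}\sup_{t\in J}|u_{i}^{\sharp}(t,\sigma)|,\qquad S[f](\sigma)=\int_{J}|f^{\sharp}(t,\sigma)|\,dt .
\]
Both functions vanish outside $[s-\bar\tau,s+T]$.

Let $\X_{p}(J)$ be the Banach space of measurable $u$ such that each $u_{i}$ is continuous along almost every $i$-th characteristic and $\|u\|_{\X_{p}}:=\|M[u]\|_{L^{p}(\R)}<\infty$. This norm controls $\sup_{t\in J}\|u(t,\cdot)\|_{p}$ and the $L^{p}(J)$ norms of $u_{\inn}$ and $u_{\out}$. For $p<\infty$, dominated convergence and the continuity of translations give $\X_{p}(J)\subset C^{0}(J;L^{p})$. Let $\Y_{p}(J)$ be the space with norm $\|f\|_{\Y_{p}}=\|S[f]\|_{L^{p}(\R)}$. By Minkowski's inequality,
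\begin{equation}
\label{mink}
\|f\|_{\Y_{p}}\le c\int_{J}\|f(t,\cdot)\|_{p}\,dt.
\end{equation}
A \emph{solution} of \eqref{sys} on $J$ is a function $u\in\X_{1}(J)$ that satisfies the initial and boundary conditions almost everywhere, and such that each $u_{i}$ is absolutely continuous along almost every $i$-th characteristic, with $\partial_{t}u_{i}^{\sharp}=(d_{1}-B)_{i}^{\sharp}$ there.

\begin{thm}[Well-posedness]
\label{thwp}
Assume (A2) and let $1\le p\le\infty$. For $u_{0}\in L^{p}$, $d_{1}\in\Y_{p}(J)$ and $d_{2}\in L^{p}(J)$, System \eqref{sys} has a unique solution, and it belongs to $\X_{p}(J)$. Two such solutions satisfy
\begin{equation}
\label{lip}
\|u-\tilde u\|_{\X_{p}}\le C_{T}\big(\|u_{0}-\tilde u_{0}\|_{p}+\|d_{1}-\tilde d_{1}\|_{\Y_{p}}+\|d_{2}-\tilde d_{2}\|_{L^{p}(J)}\big),
\end{equation}
where $C_{T}$ is nondecreasing in $T$ and independent of $s$ and of the data.
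\end{thm}

This is a standard result, proved in the Appendix. The $L^{2}$ solutions of \cite{Hayat} are limits of $H^{1}$ solutions, so by \eqref{lip} they agree with ours when both settings apply.

\begin{defn}[Exponential stability]
System \eqref{sys} is \emph{locally exponentially stable in $L^{p}$ with rate $\gamma>0$} if there are $\delta>0$ and $C_{0}>0$ such that, for every $s\ge0$ and every $u_{0}$ with $\|u_{0}\|_{p}<\delta$, the solution exists for all $t\ge s$ and
\begin{equation}
\label{es}
\|u(t,\cdot)\|_{p}\le C_{0}e^{-\gamma(t-s)}\|u_{0}\|_{p}.
\end{equation}
The stability is \emph{global} if one can take $\delta=\infty$. We denote by $\gamma_{p}^{\loc}$ and $\gamma_{p}^{\glob}$ the suprema of the local and global rates, with the value $0$ when there is no such rate.
\end{defn}

Our first main result is the following.

\begin{thm}[Global stability]
\label{thglob}
Assume (A1) and (A2). If System \eqref{sys} is globally exponentially stable in $L^{p}$ for one $p\in[1,\infty]$, then it is so for every $p\in[1,\infty]$. Moreover $\gamma_{p}^{\glob}=:\gamma^{\glob}$ does not depend on $p$.
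\end{thm}

\begin{rmk}[The $C^{0}$ norm]
If \eqref{es} holds with $p=\infty$ for $u_{0}\in C_{c}^{\infty}(0,L)$, then it holds for bounded $u_{0}$. Indeed one can approximate $u_{0}$ in $L^{1}$ without increasing its sup norm and use \eqref{lip} with $p=1$. When $G$ does not depend on $w$, such smooth data satisfy the compatibility conditions. In that case stability in $L^{\infty}$ is the usual stability for the $C^{0}$ norm.
\end{rmk}

We turn to local stability. Let $\Pi_{i}z$ be the vector obtained from $z$ by setting all the blocks to zero except the $i$-th one.

\begin{defn}[Pulse system]
The \emph{pulse system} of \eqref{sys} is
\begin{equation}
\label{pulse}
\begin{split}
&\partial_{t}v_{i}+\Lambda_{i}(x)\partial_{x}v_{i}+B_{i}(t,x,\Pi_{i}v,0)=0,\qquad 1\le i\le r,\\
&v_{\inn}(t)=G(t,v_{\out}(t),0).
\end{split}
\end{equation}
\end{defn}

It is again of the form \eqref{sys}, and it is its own pulse system. By Theorem \ref{thglob}, its global exponential stability and its global rate $\gamma^{\pul}$ do not depend on the norm. Its equations are decoupled in the interior. In the autonomous case, let $\Phi_{i}$ be the flow from $x_{i}$ to $L-x_{i}$ of the ordinary differential equation $\Lambda_{i}(x)z_{i}'=-B_{i}(x,\Pi_{i}z,0)$. Then for $t>s+\bar\tau$ the function $Y=v_{\inn}$ solves the difference equation
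\begin{equation}
\label{diff}
Y(t)=G\Big(\big(\Phi_{1}(Y_{1}(t-\tau_{1})),\dots,\Phi_{r}(Y_{r}(t-\tau_{r}))\big),0\Big).
\end{equation}

To speak of the linearized system we need uniform differentiability at $0$.
\begin{itemize}
\item[(A3)] There are maps $B^{0},G^{0}$, linear in $(z,w)$ and satisfying (A2), such that $|B-B^{0}|+|G-G^{0}|=o(|z|+\|w\|_{\infty})$ as $|z|+\|w\|_{\infty}\to0$, uniformly in $(t,x)$.
\end{itemize}
The \emph{linearized system} is \eqref{sys} with $B^{0},G^{0}$ in place of $B,G$. Its rate $\gamma^{\lin}$ is also independent of the norm. Our second main result is the following.

\begin{thm}[Local stability]
\label{thloc}
Assume (A1) and (A2). For every $p\in[1,\infty)$,
\begin{equation}
\label{rate}
\gamma_{p}^{\loc}=\min\big(\gamma_{\infty}^{\loc},\gamma^{\pul}\big).
\end{equation}
If (A3) holds as well, then $\gamma_{\infty}^{\loc}=\gamma^{\lin}$. In that case System \eqref{sys} is locally exponentially stable in $L^{2}$, or in any $L^{p}$ with $p<\infty$, if and only if the two following conditions hold.
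\begin{enumerate}
\item (Linear condition) The linearized system is exponentially stable.
\item (Pulse condition) System \eqref{pulse} is globally exponentially stable.
\end{enumerate}
\end{thm}

\begin{rmk}[Meaning of the conditions]
A function can be small in $L^{2}$ because its amplitude is small or because its support is small. The two conditions correspond to these two cases, and the theorem says that there is no other obstruction. In particular, the interior couplings between families and the nonlocal terms matter only through their derivative at $0$. Section \ref{s5} shows that the linear condition does not imply the pulse condition, even for an analytic source and linear boundary conditions.
\end{rmk}

\subsection{Bilinear interactions}

Several standard models, such as the Raman amplifier \cite[Chapter 1]{BC}, contain products of components that travel at different speeds. Such a term has the form
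\begin{equation}
\label{Q}
Q(t,x,z)=\sum_{j<k}Q_{jk}(t,x)[z_{j},z_{k}],
\end{equation}
where the bilinear maps $Q_{jk}(t,x):\R^{n_{j}}\times\R^{n_{k}}\to\R^{n}$ are Borel and uniformly bounded in $(t,x)$. It is not globally Lipschitz and does not map $L^{2}$ to $L^{2}$.

\begin{thm}
\label{thquad}
Assume (A2), and that $\Lambda_{i}(x)\ne\Lambda_{j}(x)$ for all $x\in[0,L]$ and $i\ne j$. Let $1\le p\le\infty$ and replace $B$ by $B+Q$ in \eqref{sys}. For every $T>0$, initial data that are small enough in $L^{p}$ give a unique solution in $\X_{p}(J)$. The rate $\gamma_{p}^{\loc}$ is the same as for $Q=0$. Since $Q$ changes neither the pulse system nor the linearized system, the conclusions of Theorem \ref{thloc} remain true.
\end{thm}

\subsection{Input-to-State Stability}

We now allow disturbances in \eqref{sys}, and take $Q=0$.

\begin{defn}[Input-to-State Stability]
System \eqref{sys} is \emph{globally ISS in $L^{p}$ with rate $\gamma>0$} if there is $C$ such that, for all $t\ge s\ge0$ and all data for which the right-hand side is finite,
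\begin{equation}
\label{iss}
\begin{split}
\|u(t,\cdot)\|_{p}\le C\Big(&e^{-\gamma(t-s)}\|u_{0}\|_{p}+\int_{s}^{t}e^{-\gamma(t-t')}\|d_{1}(t',\cdot)\|_{p}\,dt'\\
&+\|e^{-\gamma(t-\cdot)}d_{2}\|_{L^{p}(s,t)}\Big).
\end{split}
\end{equation}
\end{defn}

For $p=2$, the Cauchy--Schwarz inequality shows that this implies the strong ISS with fading memory of \cite{Hayat}, with any smaller rate.

\begin{thm}
\label{thISS}
Assume (A1) and (A2). If System \eqref{sys} is globally exponentially stable in one $L^{p}$ norm, then it is globally ISS in every $L^{q}$, $1\le q\le\infty$, with every rate $\gamma\in(0,\gamma^{\glob})$. Conversely, global ISS in one of these norms implies global exponential stability in all of them.
\end{thm}

In particular, for systems satisfying (A1) and (A2), any sufficient condition for global exponential stability in $L^{2}$, such as that of \cite[Theorem 2.2]{Hayat}, gives global exponential stability and ISS in the sup norm. No strengthening of the boundary condition is needed for ISS.

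\section{Exponential stability in the $L^{p}$ norms}
\label{s3}

In this section (A1) and (A2) hold. We denote by $u$ and $v$ the solutions of \eqref{sys} and \eqref{pulse} with the same value $u_{0}$ at time $s$. Constants $C$ may change from line to line and never depend on $s$ or $u_{0}$. Their dependence on the length $T$ of $J$, or on a parameter $\eta$, is shown by subscripts. The set of cumulated delays is
\[
\Omega_{T}=\{m_{1}\tau_{1}+\dots+m_{r}\tau_{r}:\ m_{i}\in\{0,1,2,\dots\}\}\cap[0,T+\bar\tau].
\]
Each $m_{i}$ is at most $(T+\bar\tau)/\tau_{i}$, so
\begin{equation}
\label{count}
\#\Omega_{T}\le C(1+T)^{r}.
\end{equation}

\subsection{Comparison with the pulse system}

\begin{lem}
\label{lemgr}
Let $z\in\X_{1}(J)$, with $z_{0}=z(s,\cdot)$, and let $f_{1},\dots,f_{r}$ and $g$ be nonnegative integrable functions. Assume that each $z_{i}$ is absolutely continuous along almost every $i$-th characteristic, and that almost everywhere
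\[
|\partial_{t}z_{i}^{\sharp}|\le\ell|z_{i}^{\sharp}|+f_{i}^{\sharp},\qquad|z_{\inn}|\le\ell|z_{\out}|+g.
\]
Set $R=|z_{0}^{\sharp}|+S[f]+g\mathbf{1}_{J}$. Then, for almost every $\sigma$,
\[
M[z](\sigma)\le C_{T}\sum_{\omega\in\Omega_{T}}R(\sigma-\omega).
\]
\end{lem}

\begin{proof}
A characteristic with label $\sigma<s$ starts from the initial value, and one with label $\sigma\in(s,s+T)$ starts from $z_{\inn}(\sigma)$. In the second case
\[
|z_{\out}(\sigma)|=\sum_{j}|z_{j}^{\sharp}(\sigma,\sigma-\tau_{j})|\le\sum_{j}M[z](\sigma-\tau_{j}).
\]
Gronwall's lemma along each characteristic therefore gives
\[
M[z](\sigma)\le C\Big(R(\sigma)+\sum_{j}M[z](\sigma-\tau_{j})\Big)\quad\text{for a.e. }\sigma\in\R.
\]
We iterate this inequality more than $(T+\bar\tau)/\min_{i}\tau_{i}$ times. Since $M[z]$ and $R$ vanish outside $[s-\bar\tau,s+T]$, only the terms $R(\sigma-\omega)$ with $\omega\in\Omega_{T}$ remain when $\sigma\le s+T$. For $\sigma>s+T$ there is nothing to prove.
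\end{proof}

Applying the lemma with $f=0$ and $g=0$ to the difference of two solutions $v,\tilde v$ of \eqref{pulse}, we find that for every measurable $I\subset\R$
\begin{equation}
\label{dep}
u_{0}^{\sharp}=\tilde u_{0}^{\sharp}\ \text{ on }I-\Omega_{T}\quad\Longrightarrow\quad M[v-\tilde v]=0\ \text{ a.e. on }I.
\end{equation}

The next lemma says that, up to a small error, the effect of the couplings is bounded \emph{pointwise} by the $L^{1}$ norm of the initial condition. It is the only place where (A1) is used.

\begin{lem}
\label{lemcomp}
For all $T>0$ and $\eta>0$ there is a function $\kappa\ge0$ with $\|\kappa\|_{L^{1}(\R)}\le\eta$ such that, for all $s\ge0$ and $u_{0}\in L^{1}$,
\begin{equation}
\label{comp}
M[u-v]\le\kappa*M[u]+C_{T,\eta}\|u_{0}\|_{1}\quad\text{a.e.}
\end{equation}
\end{lem}

\begin{proof}
We have $|u-\Pi_{i}v|=|u_{i}-v_{i}|+\sum_{j\ne i}|u_{j}|$. By (A2), Lemma \ref{lemgr} applies to $z=u-v$ with $z_{0}=0$ and
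\[
f_{i}(t,x)=\ell\sum_{j\ne i}|u_{j}(t,x)|+\ell\|u(t,\cdot)\|_{1},\qquad g(t)=\ell\|u(t,\cdot)\|_{1}.
\]
By \eqref{lip}, $\|u(t,\cdot)\|_{1}\le C_{T}\|u_{0}\|_{1}$ on $J$. Also $|u_{j}(t,x)|\le M[u](t-y_{j}(x))$. We parametrize the $i$-th characteristic with label $\sigma$ by $x$, so that $t=\sigma+y_{i}(x)$, and obtain
\[
R(\sigma)\le C\sum_{i\ne j}\int_{0}^{L}M[u]\big(\sigma-(y_{j}-y_{i})(x)\big)\,dx+C_{T}\|u_{0}\|_{1}.
\]
For $i\ne j$, the derivative $1/\Lambda_{j}-1/\Lambda_{i}$ of $y_{j}-y_{i}$ is nonzero on an open set of full measure, by (A1). On each component of this set, $y_{j}-y_{i}$ is a $C^{1}$ diffeomorphism. Hence the image of the Lebesgue measure of $(0,L)$ under $y_{j}-y_{i}$ has a density $\kappa_{ij}\in L^{1}(\R)$, and the integral above equals $(\kappa_{ij}*M[u])(\sigma)$. Summing over $\omega\in\Omega_{T}$, we get
\[
M[u-v]\le\kappa_{T}*M[u]+C_{T}\|u_{0}\|_{1}
\]
for some nonnegative $\kappa_{T}\in L^{1}(\R)$ independent of $s$ and $u_{0}$. Choose $H$ so large that $\kappa=(\kappa_{T}-H)_{+}$ has integral at most $\eta$. Then
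\[
(\kappa_{T}-\kappa)*M[u]\le H\|u\|_{\X_{1}}\le HC_{T}\|u_{0}\|_{1},
\]
which gives \eqref{comp}.
\end{proof}

\subsection{Stability forces the decay of all pulses}

\begin{lem}
\label{lemext}
Assume that \eqref{sys} is exponentially stable in $L^{p}$ with rate $\gamma$, locally if $p<\infty$ and globally if $p=\infty$. Then there is $C$ such that, for all $s\ge0$, $T>0$ and $u_{0}\in L^{1}$,
\begin{equation}
\label{P}
|v^{\sharp}(s+T,\sigma)|\le Ce^{-\gamma T}\sum_{\omega\in\Omega_{T}}|u_{0}^{\sharp}(\sigma-\omega)|\quad\text{for a.e. }\sigma.
\end{equation}
\end{lem}

Note that $C$ is independent of $T$, and that $u_{0}$ need not be small.

\begin{proof}
We prove \eqref{P} with $C=c^{2}C_{0}$, where $c$ and $C_{0}$ come from \eqref{equiv} and \eqref{es}. Suppose that it fails for some $s$, $T$ and $u_{0}$. Then there are positive rational numbers $\alpha,\beta$ with
\begin{equation}
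\label{ab}
\beta>c^{2}C_{0}e^{-\gamma T}\alpha
\end{equation}
such that the set of $\sigma$ satisfying
\[
\sum_{\omega\in\Omega_{T}}|u_{0}^{\sharp}(\sigma-\omega)|\le\alpha\quad\text{and}\quad|v^{\sharp}(s+T,\sigma)|\ge\beta
\]
has positive measure. For small $\varepsilon>0$, let $I$ be a subset of it with measure $\varepsilon$. Define a new initial condition by $\tilde u_{0}^{\sharp}=u_{0}^{\sharp}\mathbf{1}_{I-\Omega_{T}}$, and let $\tilde u,\tilde v$ be the corresponding solutions of \eqref{sys} and \eqref{pulse}. For $1\le q<\infty$,
\[
\int_{\R}|\tilde u_{0}^{\sharp}|^{q}\le\int_{I}\sum_{\omega\in\Omega_{T}}|u_{0}^{\sharp}(\sigma-\omega)|^{q}\,d\sigma\le\alpha^{q}\varepsilon,
\]
and $|\tilde u_{0}^{\sharp}|\le\alpha$. Thus $\|\tilde u_{0}\|_{q}\le c\alpha\varepsilon^{1/q}$ for all $q\in[1,\infty]$. In particular \eqref{es} applies to $\tilde u$: for small $\varepsilon$ if $p<\infty$, and because the stability is global if $p=\infty$.

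By \eqref{dep}, $|\tilde v^{\sharp}(s+T,\cdot)|\ge\beta$ almost everywhere on $I$. Using \eqref{es}, \eqref{comp}, Young's convolution inequality and \eqref{lip}, we obtain for every $\eta>0$
\begin{align*}
\beta\varepsilon^{1/p}&\le\|\tilde u^{\sharp}(s+T,\cdot)\|_{L^{p}(\R)}+\|M[\tilde u-\tilde v]\|_{L^{p}(I)}\\
&\le cC_{0}e^{-\gamma T}\|\tilde u_{0}\|_{p}+\eta C_{T}\|\tilde u_{0}\|_{p}+\varepsilon^{1/p}C_{T,\eta}\|\tilde u_{0}\|_{1}\\
&\le\big(c^{2}C_{0}e^{-\gamma T}+c\eta C_{T}+c\varepsilon C_{T,\eta}\big)\alpha\varepsilon^{1/p}.
\end{align*}
We divide by $\varepsilon^{1/p}$, let $\varepsilon\to0$, and then let $\eta\to0$. The result contradicts \eqref{ab}.
\end{proof}

\subsection{Changing the norm}

For $q\in[1,\infty]$ and $h,b\ge0$, let
\[
\K_{q}(h,b)=\{w'+w'':\ \|w'\|_{\infty}\le h,\ \|w''\|_{q}\le b\}.
\]

\begin{lem}
\label{lemsplit}
Assume \eqref{P}, and let $0<\gamma'<\gamma$ and $q\in[1,\infty]$. There are $T>0$ and $C_{*}>0$ such that, with $\theta=e^{-\gamma'T}$, for all $s,h,b\ge0$,
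\[
u_{0}\in\K_{q}(h,b)\quad\Longrightarrow\quad u(s+T,\cdot)\in\K_{q}\big(\theta h+C_{*}\|u_{0}\|_{1},\ \theta b\big).
\]
\end{lem}

\begin{proof}
Let $T$ and $\eta$ be arbitrary for the moment. Write $u_{0}=w'+w''$ as in the definition of $\K_{q}(h,b)$, and let $u'$ be the solution of \eqref{sys} with initial condition $w'$. By \eqref{lip},
\[
\|M[u']\|_{L^{\infty}}\le C_{T}h,\qquad\|M[u-u']\|_{L^{q}}\le C_{T}b.
\]
By \eqref{P} and \eqref{comp}, $|u^{\sharp}(s+T,\cdot)|\le\varphi'+\varphi''$, where
\begin{align*}
\varphi'&=Ce^{-\gamma T}\sum_{\omega\in\Omega_{T}}|(w')^{\sharp}(\cdot-\omega)|+\kappa*M[u']+C_{T,\eta}\|u_{0}\|_{1},\\
\varphi''&=Ce^{-\gamma T}\sum_{\omega\in\Omega_{T}}|(w'')^{\sharp}(\cdot-\omega)|+\kappa*M[u-u'].
\end{align*}
From \eqref{count} we get
\[
\|\varphi'\|_{L^{\infty}}\le\mu h+C_{T,\eta}\|u_{0}\|_{1},\qquad\|\varphi''\|_{L^{q}}\le\mu b,\qquad\mu=C(1+T)^{r}e^{-\gamma T}+\eta C_{T}.
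\]
We split $u^{\sharp}(s+T,\sigma)$ into two parts proportional to $\varphi'(\sigma)$ and $\varphi''(\sigma)$, and return to the variable $x$ with \eqref{equiv}. This gives
\[
u(s+T,\cdot)\in\K_{q}\big(c\mu h+cC_{T,\eta}\|u_{0}\|_{1},\ c\mu b\big).
\]
It remains to choose first $T$ large and then $\eta$ small, so that $c\mu\le e^{-\gamma'T}$.
\end{proof}

We can now show that, once the pulses decay, the weakest decay estimate implies all the others.

\begin{prop}
\label{proptr}
Let $\gamma>0$ and $\delta\in(0,\infty]$. Assume \eqref{P}, and that for all $t\ge s\ge0$
\begin{equation}
\label{W}
\|u(t,\cdot)\|_{1}\le Ce^{-\gamma(t-s)}\|u_{0}\|_{\infty}\quad\text{whenever }\|u_{0}\|_{\infty}<\delta.
\end{equation}
Then \eqref{sys} is locally exponentially stable in every $L^{q}$, $1\le q\le\infty$, with every rate $\gamma''\in(0,\gamma)$. If $\delta=\infty$, the stability is global.
\end{prop}

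\begin{proof}
Choose $\gamma'\in(\gamma'',\gamma)$ and fix $T,\theta,C_{*}$ as in Lemma \ref{lemsplit}. Let $t_{m}=s+mT$, and let $N\ge1$ be an integer to be chosen. Suppose that $u_{0}=w'+w''\in\K_{q}(h,b)$ with $h<\delta$, and let $u'$ be the solution issued from $w'$. We apply \eqref{W} to $u'$ and \eqref{lip} to $u-u'$, and get
\[
\|u(t_{m},\cdot)\|_{1}\le C\theta^{m}h+C_{NT}\,b,\qquad0\le m\le N.
\]
After $N$ applications of Lemma \ref{lemsplit}, we have $u(t_{N},\cdot)\in\K_{q}(h_{1},b_{1})$ with $b_{1}=\theta^{N}b$ and
\[
h_{1}=\theta^{N}h+C_{*}\sum_{m=0}^{N-1}\theta^{N-1-m}\|u(t_{m},\cdot)\|_{1}\le C_{1}(1+N)\theta^{N}h+D_{N}b.
\]
Here $C_{1}$ does not depend on $N$. The constant $D_{N}>0$ may be very large, but this does no harm because $h$ does not enter $b_{1}$.

Since $\gamma''<\gamma'$, we can fix $N$ such that, with $\rho=e^{-\gamma''NT}$,
\[
C_{1}(1+N)\theta^{N}\le\rho,\qquad\theta^{N}\le\rho/2.
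\]
With $\Theta=2D_{N}/\rho$ we then have
\begin{equation}
\label{contr}
h_{1}+\Theta b_{1}\le\rho\,(h+\Theta b).
\end{equation}

Now let $u_{0}\in L^{q}$ satisfy $\Theta\|u_{0}\|_{q}<\delta$, and start from $h=0$ and $b=\|u_{0}\|_{q}$. By \eqref{contr} the condition $h+\Theta b<\delta$ is preserved, so the argument can be repeated on consecutive intervals of length $NT$. For every $j\ge0$ we obtain $u(s+jNT,\cdot)\in\K_{q}(h_{j},b_{j})$ with $h_{j}+\Theta b_{j}\le\rho^{j}\Theta\|u_{0}\|_{q}$. Therefore
\[
\|u(s+jNT,\cdot)\|_{q}\le L^{1/q}h_{j}+b_{j}\le Ce^{-\gamma''jNT}\|u_{0}\|_{q}.
\]
Estimate \eqref{lip} takes care of the intermediate times.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thglob}]
Let $\gamma$ be a global rate in $L^{p}$. Lemma \ref{lemext} gives \eqref{P}. The embeddings $L^{\infty}\subset L^{p}\subset L^{1}$ give \eqref{W} with $\delta=\infty$. By Proposition \ref{proptr}, $\gamma_{q}^{\glob}\ge\gamma$ for every $q$. Hence $\gamma_{q}^{\glob}\ge\gamma_{p}^{\glob}$, and the roles of $p$ and $q$ can be exchanged.
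\end{proof}

For the local results we use the following classical observation.

\begin{lem}
\label{lemtan}
Consider two systems, with solutions $u$ and $\tilde u$ issued from the same $u_{0}$ at time $s$. Assume that for each $T$, uniformly in $s$, both solutions exist on $J$ and are unique when $\|u_{0}\|_{p}$ is small, and that
\[
\|u\|_{\X_{p}}=O(\|u_{0}\|_{p}),\qquad\|u-\tilde u\|_{\X_{p}}=o(\|u_{0}\|_{p})\qquad\text{as }\|u_{0}\|_{p}\to0.
\]
Then the two systems have the same $\gamma_{p}^{\loc}$.
\end{lem}

\begin{proof}
The assumptions are symmetric in the two systems. Suppose that the first one satisfies \eqref{es}, and let $0<\gamma'<\gamma$. Choose $T$ with $C_{0}e^{-\gamma T}\le e^{-\gamma'T}/2$. On a small ball, independent of $s$, we have $\|\tilde u(s+T,\cdot)\|_{p}\le e^{-\gamma'T}\|u_{0}\|_{p}$. Iterating, we find that $\tilde u$ exists for all times and decays with rate $\gamma'$.
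\end{proof}

\begin{proof}[Proof of Theorem \ref{thloc}]
Let $p<\infty$ and let $\gamma$ be a local rate in $L^{p}$. Lemma \ref{lemext} gives \eqref{P}. With \eqref{count}, this yields
\[
\|v(s+T,\cdot)\|_{p}\le C(1+T)^{r}e^{-\gamma T}\|u_{0}\|_{p}
\]
for all $u_{0}\in L^{p}$, so $\gamma^{\pul}\ge\gamma$. Moreover \eqref{W} holds for some $\delta>0$, and Proposition \ref{proptr} with $q=\infty$ gives $\gamma_{\infty}^{\loc}\ge\gamma$.

Conversely, let $0<\gamma<\min(\gamma_{\infty}^{\loc},\gamma^{\pul})$. Then \eqref{W} holds for some $\delta>0$. Lemma \ref{lemext}, applied to System \eqref{pulse}, which is its own pulse system, gives \eqref{P}. By Proposition \ref{proptr}, $\gamma_{p}^{\loc}\ge\gamma$. This proves \eqref{rate}.

Assume finally (A3). By \eqref{lip}, $\|u\|_{\X_{\infty}}\le C_{T}\|u_{0}\|_{\infty}$. Hence $u$ solves the linearized system with disturbances $d_{1}=B^{0}-B$ and $d_{2}=G-G^{0}$, evaluated along $u$, whose sup norms on $J$ are $o(\|u_{0}\|_{\infty})$. By \eqref{lip} for the linearized system, Lemma \ref{lemtan} applies with $p=\infty$. Local and global rates coincide for a linear system, so $\gamma_{\infty}^{\loc}=\gamma^{\lin}$.
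\end{proof}

\section{Adapting the proof to bilinear interactions and to the ISS case}
\label{s4}

The proof of Theorem \ref{thquad} rests on a transversality estimate which, in $L^{1}$, goes back to Tartar \cite{Tartar}.

\begin{proof}[Proof of Theorem \ref{thquad}]
Let $j\ne k$. The map $(t,x)\mapsto(t-y_{j}(x),t-y_{k}(x))$ is injective, because $y_{j}-y_{k}$ is strictly monotone. Its Jacobian has absolute value $|1/\Lambda_{j}-1/\Lambda_{k}|$, which is bounded below. For $u,w\in\X_{p}(J)$ we have
\[
|u_{j}(t,x)|\,|w_{k}(t,x)|\le M[u](t-y_{j}(x))\,M[w](t-y_{k}(x)),
\]
so this change of variables gives
\begin{equation}
\label{bil}
\big\|\,|u_{j}|\,|w_{k}|\,\big\|_{L^{p}(J\times(0,L))}\le C\|u\|_{\X_{p}}\|w\|_{\X_{p}}.
\end{equation}
With \eqref{mink} and H\"older's inequality in time, we deduce
\[
\|Q(u)-Q(w)\|_{\Y_{p}}\le C_{T}\big(\|u\|_{\X_{p}}+\|w\|_{\X_{p}}\big)\|u-w\|_{\X_{p}}.
\]
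Consider the map that sends $w$ to the solution of \eqref{sys} with initial condition $u_{0}$, $d_{1}=-Q(w)$ and $d_{2}=0$. Let $C_{T}$ now be the constant of \eqref{lip}. If $\|u_{0}\|_{p}$ is below a threshold independent of $s$, this map is a contraction of the closed ball of radius $2C_{T}\|u_{0}\|_{p}$ in $\X_{p}(J)$. Its fixed point $\tilde u$ solves the system with source $B+Q$. If $u$ is the solution for $Q=0$, then \eqref{lip} gives $\|u-\tilde u\|_{\X_{p}}=O(\|u_{0}\|_{p}^{2})$.

We check uniqueness in the whole space $\X_{1}(J)$. Let $\tilde u$ and $\hat u$ be two solutions that agree at a time $t_{0}$. Set $z=\tilde u-\hat u$ and $J'=[t_{0},t_{0}+h]\cap J$. Along a $k$-th characteristic and during $J'$, the label $t-y_{j}(x)$ stays in an interval of length at most $Ch$. The change of variables used for \eqref{bil}, together with \eqref{lip}, thus gives
\[
\|z\|_{\X_{1}(J')}\le C_{T}\|z\|_{\X_{1}(J')}\sup_{|E|\le Ch}\int_{E}\big(M[\tilde u]+M[\hat u]\big).
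\]
The supremum tends to $0$ with $h$. Hence $z=0$ on $J'$ for some $h$ independent of $t_{0}$, and uniqueness follows. Lemma \ref{lemtan} now shows that $Q$ does not change $\gamma_{p}^{\loc}$.
\end{proof}

Once Theorem \ref{thglob} is known, ISS follows from the usual sampling argument for Lipschitz systems.

\begin{proof}[Proof of Theorem \ref{thISS}]
Let $0<\gamma<\gamma'<\gamma^{\glob}$. By Theorem \ref{thglob} there is $T$ such that the undisturbed system multiplies the $L^{q}$ norm by at most $\theta=e^{-\gamma'T}$ over any interval of length $T$. Let $t_{m}=s+mT$ and $t\in[t_{N},t_{N+1})$. For $0\le m\le N$ set $J_{m}=[t_{m},t_{m+1}]\cap[s,t]$ and
\[
a_{m}=\int_{J_{m}}\|d_{1}(t',\cdot)\|_{q}\,dt'+\|d_{2}\|_{L^{q}(J_{m})}.
\]
We compare $u$ on $J_{m}$ with the undisturbed solution that has the same value at $t_{m}$. By \eqref{mink} and \eqref{lip}, $\|u(t_{m+1},\cdot)\|_{q}\le\theta\|u(t_{m},\cdot)\|_{q}+C_{T}a_{m}$ for $m<N$. Using \eqref{lip} once more on $J_{N}$, we obtain
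\[
\|u(t,\cdot)\|_{q}\le C_{T}\Big(\theta^{N}\|u_{0}\|_{q}+\sum_{m=0}^{N}\theta^{N-m}a_{m}\Big).
\]
Let $A$ be the sum of the two disturbance terms in \eqref{iss}, written with $q$ in place of $p$. Then $a_{m}\le e^{\gamma(N-m+1)T}A$. As $\theta e^{\gamma T}<1$, summing the geometric series gives \eqref{iss}. For the converse, take $d_{1}=0$ and $d_{2}=0$ and apply Theorem \ref{thglob}.
\end{proof}

\section{Explicit criteria and examples}
\label{s5}

The pulse condition can often be decided by hand.

\begin{prop}
\label{propex}
Assume (A1) and (A2).
\begin{enumerate}
\item Suppose that $z_{i}\cdot B_{i}(t,x,\Pi_{i}z,0)\ge\beta_{i}(x)|z_{i}|^{2}$ with $\beta_{i}\in L^{\infty}(0,L)$, and that $|G_{i}(t,z,0)|\le\sum_{j}K_{ij}|z_{j}|$ with $K_{ij}\ge0$. Let
\[
D=\mathrm{diag}\Big(\exp\Big(-\int_{0}^{L}\frac{\beta_{i}}{|\Lambda_{i}|}\Big)\Big).
\]
If the spectral radius of $KD$ is less than $1$, the pulse condition holds.
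\item Suppose that the source and the boundary map of \eqref{pulse} differ by bounded functions from those of a linear system satisfying (A2). Then $\gamma^{\pul}$ is at most the rate of this linear system.
\item Suppose that the system is autonomous, $n=2$, $\Lambda_{1}>0>\Lambda_{2}$ and $G(z,0)=(g_{1}(z_{2}),g_{2}(z_{1}))$. Let $F=g_{1}\circ\Phi_{2}\circ g_{2}\circ\Phi_{1}:\R\to\R$. The pulse condition holds if and only if some iterate $F^{N}$ satisfies
\[
\sup_{\zeta\ne0}\frac{|F^{N}(\zeta)|}{|\zeta|}<1.
\]
\end{enumerate}
\end{prop}

\begin{proof}
By Theorem \ref{thglob} we may work in $L^{\infty}$. Let $Y=v_{\inn}$. By Gronwall's lemma and \eqref{lip}, the pulse condition is equivalent to a bound $|Y(t)|\le Ce^{-\gamma(t-s)}\|u_{0}\|_{\infty}$, for almost every $t$, with some $\gamma>0$.

1. For $t>s+\bar\tau$ we have $|Y_{i}(t)|\le\sum_{j}(KD)_{ij}|Y_{j}(t-\tau_{j})|$. Take $\theta<1$ larger than the spectral radius of $KD$, and let $\xi=\sum_{m\ge0}(KD/\theta)^{m}(1,\dots,1)^{\top}$. Then $\xi_{i}\ge1$ and $KD\xi\le\theta\xi$ componentwise. So $\psi(t)=\max_{i}|Y_{i}(t)|/\xi_{i}$ satisfies $\psi(t)\le\theta\max_{j}\psi(t-\tau_{j})$. Since $\psi\le C\|u_{0}\|_{\infty}$ on $[s,s+\bar\tau]$, the bound follows.

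2. Let $v^{\lambda}$ be the solution of \eqref{pulse} issued from $\lambda u_{0}$. Then $v^{\lambda}/\lambda$ solves the linear system with initial condition $u_{0}$ and disturbances of size $O(1/\lambda)$. By \eqref{lip}, any global estimate \eqref{es} for \eqref{pulse} passes to the linear system as $\lambda\to\infty$.

3. Let $\tau=\tau_{1}+\tau_{2}$. Following a characteristic over a round trip gives $Y_{1}(t+\tau)=F(Y_{1}(t))$ and $Y_{2}(t+\tau_{1})=g_{2}(\Phi_{1}(Y_{1}(t)))$ for $t>s$. So the condition is sufficient. Conversely, given $\zeta$, let $u_{0,1}$ be the solution of the ordinary differential equation defining $\Phi_{1}$ with $u_{0,1}(0)=\zeta$, and let $u_{0,2}=0$. Then $\|u_{0}\|_{\infty}\le C|\zeta|$, and $Y_{1}(\sigma+N\tau)=F^{N}(\zeta)$ for $\sigma\in(s-\tau_{1},s)$ and $N\ge1$. The pulse condition thus gives $|F^{N}(\zeta)|\le Ce^{-\gamma N\tau}|\zeta|$.
\end{proof}

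\paragraph{Two different thresholds}
Let $L=1$, $a\in\R$ and $k\ne0$, and consider
\begin{equation}
\label{ex}
\begin{split}
&\partial_{t}u_{1}+\partial_{x}u_{1}+\tanh u_{1}=a(1-\cos u_{2}),\\
&\partial_{t}u_{2}-\partial_{x}u_{2}+\tanh u_{2}=a(1-\cos u_{1}),\\
&u_{1}(t,0)=u_{2}(t,0),\qquad u_{2}(t,1)=ku_{1}(t,1).
\end{split}
\end{equation}
A round trip takes time $2$. In the linearized system it multiplies the signal by $ke^{-2}$. In the pulse system $|F(\zeta)|\le|k||\zeta|$, and since $\tanh$ is bounded, item 2 shows that $\gamma^{\pul}$ cannot exceed the rate of the undamped linear system. Theorem \ref{thloc} therefore gives, for every $a$ and every $p<\infty$,
\[
\gamma_{\infty}^{\loc}=\Big(1-\tfrac12\ln|k|\Big)_{+},\qquad\gamma_{p}^{\loc}=\Big(-\tfrac12\ln|k|\Big)_{+}.
\]
System \eqref{ex} is locally exponentially stable in $L^{\infty}$ if and only if $|k|<e^{2}$, and in $L^{2}$ if and only if $|k|<1$. By Theorem \ref{thquad}, adding multiples of $u_{1}u_{2}$ to the equations changes neither threshold.

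\paragraph{Saturated controls}
Assume (A1) and (A2). Suppose that the source is bounded and that $G$ is a linear map of $u_{\out}$ plus a bounded control. If the linear transport system without source and control is not exponentially stable, item 2 and \eqref{rate} show that the closed loop is not even locally exponentially stable in $L^{2}$. Local $L^{\infty}$ results such as those of \cite{DFP} thus have no $L^{2}$ counterpart in this situation.

\paragraph{Backstepping controls}
Assume (A1)--(A3). Suppose that the incoming values at $x=0$ depend only on the outgoing values at $x=0$, and that the incoming values at $x=L$ are given by a feedback $\int_{0}^{L}\mathcal{F}(x)u(t,x)\,dx$ with $\mathcal{F}$ bounded. The backstepping feedback for linear $2\times2$ systems in \cite{CVKB} has this form. In item 1 we can take $\beta_{i}=-\ell$ and $K$ strictly triangular, so the pulse condition holds. Hence any such feedback that exponentially stabilizes the linearized system also stabilizes the semilinear system locally in every $L^{p}$, whatever the Lipschitz constant of the source.

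\section{Conclusion and perspective}

Under (A1) and (A2), global exponential stability and global exponential ISS are one and the same property in all the $L^{p}$ norms, so they can be checked in whichever norm is convenient. Local exponential stability comes in two versions, one for $p=\infty$ and one for all finite $p$, and the difference between them is the global exponential stability of the pulse system. The proofs use the polynomial bound \eqref{count}, which relies on the transit times being constant. We make no claim for speeds that depend on time or on the state, nor for nonlocal sources that are only Lipschitz from $L^{2}$ to $L^{2}$. Finding what replaces the pulse system in these two settings is a natural next step.

\appendix
\section{Well-posedness of the system}

\begin{proof}[Proof of Theorem \ref{thwp}]
First let $T\le\min(1,\tau_{1},\dots,\tau_{r})$. Given $w\in\X_{p}(J)$, set
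\[
f[w](t,x)=d_{1}(t,x)-B(t,x,w(t,x),w(t,\cdot)).
\]
We define $u=\mathcal{T}w$ by
\[
u_{i}^{\sharp}(t,\sigma)=e_{i}(\sigma)+\int_{\max(s,\sigma)}^{t}f[w]_{i}^{\sharp}(t',\sigma)\,dt',\qquad t\in J\cap[\sigma,\sigma+\tau_{i}],
\]
where the starting values $e(\sigma)$ are chosen in two steps. For $\sigma<s$ we take $e=u_{0}^{\sharp}$. Every characteristic that exits before time $s+T$ has such a label, so this determines $u_{\out}$ on $J$. For $\sigma\in(s,s+T)$ we then take
\[
e(\sigma)=G(\sigma,u_{\out}(\sigma),w(\sigma,\cdot))+d_{2}(\sigma).
\]
By (A2) and \eqref{mink}, $\mathcal{T}$ maps $\X_{p}(J)$ to itself. Its fixed points are exactly the solutions that belong to $\X_{p}(J)$.

Let $q\in\{1,p\}$. By (A2) and \eqref{mink}, $\|f[w]-f[\tilde w]\|_{\Y_{q}}\le CT\|w-\tilde w\|_{\X_{q}}$, and the same bound holds for the difference of the outgoing traces in $L^{q}(J)$. The last argument of $G$ contributes at most $CT^{1/q}\|w-\tilde w\|_{\X_{1}}$. Hence
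\[
\|\mathcal{T}w-\mathcal{T}\tilde w\|_{\X_{q}}\le C_{1}\big(T\|w-\tilde w\|_{\X_{q}}+T^{1/q}\|w-\tilde w\|_{\X_{1}}\big),
\]
with $C_{1}$ independent of $T$ and $s$. If in addition $T\le1/(8C_{1})$, then $\mathcal{T}$ is a contraction of ratio $1/2$ for the norm $\|\cdot\|_{\X_{p}}+4C_{1}\|\cdot\|_{\X_{1}}$. This norm is equivalent to $\|\cdot\|_{\X_{p}}$ because the labels range over a bounded interval. This gives existence in $\X_{p}(J)$, and the case $p=1$ gives uniqueness among all solutions.

For fixed $w$, the function $\mathcal{T}w$ is Lipschitz in $(u_{0},d_{1},d_{2})$ for the norms of \eqref{lip}, uniformly in $w$, $s$ and $T$. The fixed point is then Lipschitz in the data as well, which is \eqref{lip} for small $T$. The general case follows by cutting $J$ into finitely many such intervals.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} G. Bastin, J.-M. Coron, Stability and Boundary Stabilization of 1-D Hyperbolic Systems, Birkh\"auser, 2016.

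\bibitem{NRL} A. F. Neves, H. de Souza Ribeiro, O. Lopes, On the spectrum of evolution operators generated by hyperbolic systems, J. Funct. Anal. 67 (1986) 320--344.

\bibitem{Lichtner} M. Lichtner, Spectral mapping theorem for linear hyperbolic systems, Proc. Amer. Math. Soc. 136 (2008) 2091--2101.

\bibitem{Li} T.-T. Li, Global Classical Solutions for Quasilinear Hyperbolic Systems, Masson/Wiley, 1994.

\bibitem{HayatC1} A. Hayat, Exponential stability of general 1-D quasilinear systems with source terms for the $C^{1}$ norm under boundary conditions, arXiv:1801.02353.

\bibitem{BCH} G. Bastin, J.-M. Coron, A. Hayat, Input-to-State Stability in sup norms for hyperbolic systems with boundary disturbances, arXiv:2004.12026.

\bibitem{CVKB} J.-M. Coron, R. Vazquez, M. Krstic, G. Bastin, Local exponential $H^{2}$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping, SIAM J. Control Optim. 51 (2013) 2005--2035.

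\bibitem{CN} J.-M. Coron, H.-M. Nguyen, Dissipative boundary conditions for nonlinear 1-D hyperbolic systems: sharp conditions through an approach via time-delay systems, SIAM J. Math. Anal. 47 (2015) 2220--2240.

\bibitem{Hayat} A. Hayat, Global exponential stability and Input-to-State Stability of semilinear hyperbolic systems for the $L^{2}$ norm, Systems Control Lett. 148 (2021) 104848. Numbering as in arXiv:2011.12682.

\bibitem{DFP} M. Dus, F. Ferrante, C. Prieur, On $L^{\infty}$ stabilization of diagonal semilinear hyperbolic systems by saturated boundary control, ESAIM Control Optim. Calc. Var. 26 (2020) 23.

\bibitem{AM} R. al Jamal, K. Morris, Linearized stability of partial differential equations with application to stabilization of the Kuramoto--Sivashinsky equation, SIAM J. Control Optim. 56 (2018) 120--147.

\bibitem{CMS} Y. Chitour, G. Mazanti, M. Sigalotti, Stability of non-autonomous difference equations with applications to transport and wave propagation on networks, Netw. Heterog. Media 11 (2016) 563--601.

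\bibitem{BFLP} L. Baratchart, S. Fueyo, G. Lebeau, J.-B. Pomet, Sufficient stability conditions for time-varying networks of telegrapher's equations or difference-delay equations, SIAM J. Math. Anal. 53 (2021) 1831--1856.

\bibitem{CMP} Y. Chitour, S. Marx, C. Prieur, $L^{p}$-asymptotic stability analysis of a 1D wave equation with a nonlinear damping, arXiv:1907.11712.

\bibitem{ChN} Y. Chitour, H.-M. Nguyen, Exponential decay of solutions of damped wave equations in one dimensional space in the $L^{p}$ framework for various boundary conditions, arXiv:2212.09164.

\bibitem{CMM} Y. Chitour, S. Marx, G. Mazanti, One-dimensional wave equation with set-valued boundary damping: well-posedness, asymptotic stability, and decay rates, ESAIM Control Optim. Calc. Var. 27 (2021) 84.

\bibitem{BCH26} G. Bastin, J.-M. Coron, A. Hayat, Global boundary stabilization of 1d systems of scalar conservation laws, arXiv:2604.05054.

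\bibitem{SW} F. L. Schwenninger, A. A. Wierzba, BIBO stability of 1-D hyperbolic boundary control systems, arXiv:2410.12697.

\bibitem{RR} J. Rauch, M. Reed, Nonlinear superposition and absorption of delta waves in one space dimension, J. Funct. Anal. 73 (1987) 152--178.

\bibitem{GMM} M. P. Gualdani, S. Mischler, C. Mouhot, Factorization of non-symmetric operators and exponential $H$-theorem, M\'em. Soc. Math. Fr. 153 (2017).

\bibitem{KK} I. Karafyllis, M. Krstic, Input-to-State Stability for PDEs, Springer, 2019.

\bibitem{Tartar} L. Tartar, Some existence theorems for semilinear hyperbolic systems in one space variable, MRC Technical Summary Report 2164, University of Wisconsin, 1980.

\end{thebibliography}
\end{document}
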